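# A Min-Max Proof of the Error Bounds for the Strongly Monotone Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian and Ren showed that, for a strongly monotone and Lipschitz continuous nonlinear complementarity problem, the natural residual is globally equivalent to the distance to the solution. We derive this theorem from the fact that the product of two numbers is their minimum times their maximum. No projection inequality or auxiliary problem is needed, and one Lipschitz estimate serves both sides of the equivalence. For the 2-norm, the same computation leads to the best constants that depend only on the monotonicity and Lipschitz constants. Its first line also gives a square-root error bound for any solvable strongly monotone problem, without Lipschitz continuity.

## 1 Introduction

Given $F:\mathbb{R}^n\to\mathbb{R}^n$, the nonlinear complementarity problem (NCP) asks for an $x\in\mathbb{R}^n$ satisfying

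$$F(x)\ge 0,\quad x\ge 0,\quad xF(x)=0. \tag{1}$$

Two standard measures of the violation of (1) are

$$r(x):=\|x-(x-F(x))_+\|,\qquad s(x):=\|(-x,-F(x),xF(x))_+\|.$$

Let $F$ be strongly monotone with constant $c$ and Lipschitz continuous with constant $L$, and let $\bar x$ be the solution of (1). The main result of Mangasarian and Ren [5, Theorems 2.1 and 2.2, Corollary 2.1] reads, in the 2-norm,

$$\frac{r(x)}{2+L}\le\|x-\bar x\|\le\frac{1+2L}{c}\,r(x),\qquad \forall x\in\mathbb{R}^n. \tag{2}$$

Our aim is a simpler proof of (2).

The shortest earlier proof of the upper bound that we know is the projection argument of Pang [8], presented in [2, Theorem 2.3.3]. It gives the constant $(1+L)/c$ and applies to variational inequalities. In that setting, Khanh and Minh [4] obtained a sharper upper bound and a lower bound. For the linear problem with a P-matrix, Mathias and Pang [7] gave two-sided bounds, and Chen and Xiang [1] worked directly with increments of the componentwise minimum of $x$ and $F(x)$. The use of the minimum and the constants $1+L$ and $(1+L)/c$ below are therefore not new. Our simplification comes from using the componentwise *maximum* alongside the minimum.

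In Section 2 we prove (2), with $1+L$ in place of both $2+L$ and $1+2L$, and compare the proof with the projection argument. In Section 3 we prove a stronger form of the other theorem of [5], which concerns $s(x)$ for a solvable strongly monotone NCP.

Our notation follows [5]. The scalar product is written $xy$. Inequalities between vectors and the operations $\min$, $\max$, $|x|$ and $x_+:=\max(x,0)$ are componentwise. A norm is monotonic if $\|x\|=\|\,|x|\,\|$ for all $x$. For such a norm, $|x|\le|y|$ implies $\|x\|\le\|y\|$, because $x$ is a convex combination of the vectors $(\pm y_1,\dots,\pm y_n)$. We write $\|\cdot\|'$ for the dual norm, and $\kappa$ for the least constant such that $xy\le\kappa\|x\|\|y\|$ for all $x,y$. For the 2-norm, $\kappa=1$.

Strong monotonicity with constant $c>0$ and Lipschitz continuity with constant $L>0$ mean, respectively, that for all $x,y\in\mathbb{R}^n$

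$$(F(x)-F(y))(x-y)\ge c\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

## 2 The Error Bound $r(x)$

We first recall the terminology of [5].

**Definition 2.1** Let the NCP have a nonempty solution set $\bar X$. A **residual** is a nonnegative function $e$ on $\mathbb{R}^n$ whose zero set is $\bar X$. It is

1. a **lower global error bound** if $\tau_1e(x)\le \mathrm{dist}(x,\bar X)$ for some $\tau_1>0$ and all $x$;
2. an **upper global error bound** if $\mathrm{dist}(x,\bar X)\le\tau_2e(x)$ for some $\tau_2>0$ and all $x$;
3. **distance-equivalent** if it is both.

Define

$$m(x):=\min(x,F(x)),\qquad M(x):=\max(x,F(x)).$$

Then $r(x)=\|m(x)\|$ and $xF(x)=m(x)M(x)$. A point $\bar x$ solves (1) exactly when $m(\bar x)=0$, and in that case $M(\bar x)=\bar x+F(\bar x)$.

The lower bound is the Lipschitz continuity of $m$.

**Theorem 2.1** *Let $F$ be Lipschitz continuous with constant $L$ in a monotonic norm. Then $m$ and $M$ are Lipschitz continuous with constant $1+L$. In particular, for any solution $\bar x$ of the NCP (1),*

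$$r(x)\le(1+L)\|x-\bar x\|,\qquad\forall x\in\mathbb{R}^n. \tag{3}$$

**Proof.** If each of two numbers changes by at most $\delta$, so do their minimum and their maximum. Hence both $|m(x)-m(y)|$ and $|M(x)-M(y)|$ are at most $|x-y|+|F(x)-F(y)|$, whose norm is at most $(1+L)\|x-y\|$. For (3), take $y=\bar x$. **Q.E.D.**

The upper bound comes from the Lipschitz continuity of $M$.

**Theorem 2.2** *Let $F$ be strongly monotone with constant $c$ and Lipschitz continuous with constant $L$ in a monotonic norm, and let $\bar x$ solve the NCP (1). Then*

$$\|x-\bar x\|\le\frac{\kappa(1+L)}{c}\,r(x),\qquad\forall x\in\mathbb{R}^n, \tag{4}$$

*where $\kappa=1$ for the 2-norm.*

**Proof.** Since $\bar xF(\bar x)=0$, and since $x,F(x)\ge m(x)$ while $\bar x,F(\bar x)\ge0$,

$$
\begin{aligned}
c\|x-\bar x\|^2&\le xF(x)-xF(\bar x)-\bar xF(x)\\
&\le xF(x)-m(x)\big(F(\bar x)+\bar x\big)\\
&=m(x)\big(M(x)-M(\bar x)\big).
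\end{aligned}
\tag{5}
$$

By Theorem 2.1, the last expression is at most $\kappa(1+L)\,r(x)\|x-\bar x\|$. **Q.E.D.**

To keep the paper self-contained, we also prove that $\bar x$ exists. This is a classical fact, which [5] quotes from [3], and we use the standard contraction argument.

**Corollary 2.1** *If $F$ is strongly monotone and Lipschitz continuous, then the NCP (1) has exactly one solution and $r(x)$ is distance-equivalent.*

**Proof.** By equivalence of norms we may use the 2-norm. Put $\gamma=c/L^2$ and $T(x)=(x-\gamma F(x))_+$. Then

$$\|T(x)-T(y)\|^2\le\|x-y-\gamma(F(x)-F(y))\|^2\le(1-c^2/L^2)\|x-y\|^2.$$

So $T$ has a fixed point $\bar x$. It satisfies $\min(\bar x,\gamma F(\bar x))=0$ and hence solves (1). Now (4) gives uniqueness, and (3) and (4) give the equivalence. **Q.E.D.**

**Remark (norms).** Theorem 2.2 of [5] names no norm, but its proof uses a monotonic norm with $xy\le\|x\|\|y\|$, that is, with $\kappa\le1$. For all such norms, (3) and (4) imply (2). Some normalization is necessary. For $n=1$, $F(x)=x$ and $\|x\|=|x|/2$, we have $c=4$, $L=1$ and $r(x)=\|x-\bar x\|$, so the upper bound in (2) fails.

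**Remark (comparison of proofs).** Write $u=x-\bar x$ and $w=F(x)-F(\bar x)$. In addition to strong monotonicity, Lipschitz continuity and the Cauchy-Schwarz inequality, the argument of [8, 2] uses the following steps.

1. Introduce $p=(x-F(x))_+$ and test the variational characterization of this projection at $\bar x$.
2. Restate (1) as a variational inequality and test it at $p$.
3. Add the two inequalities to obtain $(u-m(x))(w-m(x))\le0$.
4. Expand, and discard the term quadratic in $m(x)$.

The proof in [5] reaches step 3 through an auxiliary linear complementarity problem and then needs an estimate of $\|p-\bar x\|$. In either approach, the lower bound takes a separate computation.

In (5), these four steps are replaced by the observation that $x$ and $F(x)$ are at least their minimum. The resulting bound on $uw$ is algebraically equivalent to step 3, but it arrives already factored, and the estimate that finishes it is the one that gives the lower bound. The projection argument keeps the advantage of applying to general closed convex sets, whereas ours uses the order structure of the NCP.

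The proof of (2) is now complete. The next proposition shows that (5) also yields the best constants in the 2-norm. Sharpened bounds were studied in [4], and we claim no priority for these constants.

**Proposition 2.1** *Under the assumptions of Theorem 2.2 with the 2-norm,*

$$\alpha\|x-\bar x\|\le r(x)\le\beta\|x-\bar x\|,\qquad\forall x\in\mathbb{R}^n,$$

*where*

$$\alpha,\beta:=\tfrac12\Big(\sqrt{1+L^2+2c}\mp\sqrt{1+L^2-2c}\Big).$$

*For any $0<c\le L$, both constants are attained by a linear $F$ on $\mathbb{R}^2$.*

**Proof.** Since $c\le L$, the numbers $\alpha\le\beta$ are real and positive. They satisfy $\alpha\beta=c$ and $\alpha^2+\beta^2=1+L^2$.

We have $M(x)+m(x)=x+F(x)$ and $M(x)-m(x)=|x-F(x)|$. With $u,w$ as above, the parallelogram law and the inequality $\big||a|-|b|\big|\le|a-b|$ therefore give

$$r(x)^2+\|M(x)-M(\bar x)\|^2\le\tfrac12\|u+w\|^2+\tfrac12\|u-w\|^2\le(1+L^2)\|u\|^2.$$

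Let $x\ne\bar x$ and $t=r(x)/\|u\|$. By (5), $t>0$ and $\|M(x)-M(\bar x)\|\ge(c/t)\|u\|$. Thus $t^2+c^2/t^2\le1+L^2$. This is the inequality $(t^2-\alpha^2)(t^2-\beta^2)\le0$, so $\alpha\le t\le\beta$.

For attainment, note that $(1-\alpha^2)(1-\beta^2)=c^2-L^2\le0$, so $\alpha\le1\le\beta$. Choose $a,b\ge0$ with $a^2+b^2=1$ and $\alpha^2a^2+\beta^2b^2=1$. The vectors $y=(\alpha a,\beta b)$ and $z=(\beta a,\alpha b)$ satisfy

$$\|y\|=1,\qquad\|z\|=L,\qquad yz=c.$$

Let $F$ be $L$ times the rotation that takes $y$ to $z/L$. The angle of rotation has cosine $c/L$, so $F$ has constants $c$ and $L$, and $\bar x=0$. Finally, $m(y)=\alpha(a,b)$ and $m(-y)=-\beta(a,b)$, so $r(y)=\alpha$ and $r(-y)=\beta$. **Q.E.D.**

## 3 The Error Bound $s(x)^{\frac12}$

Theorem 3.1 of [5] states that $s(x)+s(x)^{\frac12}$ is an upper global error bound for the strongly monotone NCP, with no Lipschitz assumption. It is proved there by contradiction, with separate cases for bounded and unbounded sequences. The first line of (5) gives it directly, with an explicit constant and without the term $s(x)$. The device of bounding the cross terms by positive parts goes back to Mangasarian and Shiau [6] in the linear case, and it also occurs within the second case of the proof in [5].

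**Theorem 3.1** *Let $F$ be strongly monotone with constant $c$, and let $\bar x$ solve the NCP (1). The norms on $\mathbb{R}^n$ and $\mathbb{R}^{2n+1}$ may be arbitrary. Then $\bar x$ is the only solution, and for all $x\in\mathbb{R}^n$*

$$\|x-\bar x\|\le\lambda\,s(x)^{\frac12},\qquad\text{where }\ \lambda:=\left(\frac{\|(F(\bar x),\bar x,1)\|'}{c}\right)^{\frac12}.$$

**Proof.** The first line of (5) uses only strong monotonicity and $\bar xF(\bar x)=0$. Since the vector $v:=(F(\bar x),\bar x,1)$ is nonnegative, that line gives

$$c\|x-\bar x\|^2\le v\,(-x,-F(x),xF(x))\le v\,(-x,-F(x),xF(x))_+\le\|v\|'\,s(x).$$

Uniqueness follows because $s$ vanishes at every solution. **Q.E.D.**

**Remark (solvability).** The statement in [5] also presupposes a solution. One exists whenever $F$ is continuous and strongly monotone [3, Corollary 3.2]. Strong monotonicity alone is not enough: for $n=1$, take $F(x)=x-2$ when $x<1$ and $F(x)=x$ when $x\ge1$.

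**Remark (no lower bound).** It is left open in [5] whether $s(x)+s(x)^{\frac12}$ is a lower error bound for the strongly monotone NCP. In general it is not. Take $n=1$, $F(x)=x$ and the 2-norm. The point $x=-\varepsilon<0$ is at distance $\varepsilon$ from the solution, while $s(x)^{\frac12}\ge\varepsilon^{\frac12}$. The ratio of residual to distance is therefore unbounded as $\varepsilon\to0$.

## 4 Conclusions

For a strongly monotone and Lipschitz continuous NCP, the distance-equivalence of the natural residual follows from the three lines of (5) and the Lipschitz continuity of the minimum and the maximum of $x$ and $F(x)$. The minimum gives the lower bound and the maximum gives the upper bound. Without Lipschitz continuity, the first of those lines still gives the upper error bound $s(x)^{\frac12}$, provided a solution exists. Our upper bounds all use strong monotonicity, and the question in [5] about merely monotone problems is not addressed here.
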